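\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asmp}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Cp}{\mathrm{Cap}}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Trade-off between Regret and Last-Iterate Convergence\\ in Monotone Games under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast uncoupled no-regret learners can converge in smooth monotone games when each player observes only the exact cost of its own action. Under a curvature condition, Dong, Wang and Yu obtained a last-iterate rate of $\tO(T^{-1/4})$, with regret $\tO(T^{3/4})$ against oblivious opponents. We remove the condition and attain both optimal exponents with one algorithm: rate $\tO(T^{-1})$ and regret $\tO(T^{1/2})$. Against adaptive opponents the two goals can conflict, and we identify the whole trade-off. If regret $T^\alpha$ is allowed, $\alpha\in[1/2,1]$, and each cost is $\gamma$-H\"older in the actions of the other players, then the optimal high-probability exponent for the gap function is
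\[
\beta^*(\alpha,\gamma)=\min\{1,\ \alpha+(\gamma-1/2)_+\}.
\]
The lower bound covers all randomized algorithms and needs only two players in dimension five.
\end{abstract}

\section{Introduction}

We study repeated play of an unknown smooth monotone game \cite{rosen}, a class that contains convex-concave zero-sum games and linear Cournot markets. After each round a player learns one number, its own cost. A learning rule for this setting has two duties. If everyone adopts it, the actions played should approach a Nash equilibrium. If the others behave arbitrarily, the player should still have small regret.

With gradient feedback these duties are compatible: one algorithm has last-iterate rate $O(1/T)$ and regret $O(\sqrt T)$ \cite{caizheng}. With bandit feedback, Dong, Wang and Yu \cite{dong} obtained $\tO(T^{-1/4})$ and $\tO(T^{3/4})$, for games that have curvature relative to a known regularizer. The difficulty is that fast convergence leaves room only for very small experiments. Their effect on a player's cost can be masked by the movement of the others, and a hostile opponent can imitate that movement. This leads to our question.
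\begin{center}
\textit{For a given regret guarantee, what is the best last-iterate rate under bandit feedback?}
\end{center}

We answer it at the level of exponents, in the perfect bandit model of the main theorem of \cite{dong}.
\begin{itemize}
\item Against oblivious opponents, which is the regret notion of \cite{dong}, we obtain rate $\tO(T^{-1})$ together with regret $\tO(\sqrt T)$ in every smooth monotone game. The rate holds for the actions actually played. It also holds in the Bregman divergence used in \cite{dong}, whenever their curvature condition does.
\item Against adaptive opponents, regret $\tO(T^\alpha)$ is compatible with rate $\tO(T^{-\beta^*(\alpha,\gamma)})$ and with no larger exponent. In particular:
\begin{itemize}
\item For Lipschitz costs ($\gamma=1$), rate $\tO(T^{-1})$ and regret $\tO(\sqrt T)$ are again attained together.
\item With no regularity in the actions of the others ($\gamma=0$), the best rate is the reciprocal of the regret. Oblivious and adaptive opponents are thus separated by a polynomial factor.
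\item Regularity starts to help exactly when $\gamma$ exceeds $1/2$.
\end{itemize}
\end{itemize}
Table~\ref{tab} compares these results with earlier ones.

\section{Related Works}

\paragraph{Monotone games under bandit feedback}
In strongly monotone games, the squared distance to equilibrium was bounded by $O(T^{-1/3})$ in \cite{bravo} and by $\tO(T^{-1/2})$ in \cite{lin}. Huang and Hu \cite{huang} reached $O(T^{-1+\epsilon})$ with residual estimators, and gave ergodic rates for merely monotone games. Tatarenko and Kamgarpour \cite{tk} proved asymptotic convergence in merely monotone games. They asked for rates, and for lower bounds on the regret of convergent learners. The closest work is \cite{dong}. Its $\tO(T^{-1/6})$ rate for linear costs was improved to $\tO(T^{-1/4})$ in bilinear zero-sum games by Maiti et al.\ \cite{maiti}, who left monotone games open. In matrix games with sampled actions the feedback is noisy, so the upper and lower bounds of \cite{cai23,fiegel1,fiegel2} concern a different model.

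\paragraph{Techniques}
Our inner loop is the extragradient method with Tikhonov regularization; see \cite{chen} for a recent $O(1/T)$ analysis. Monotonicity of the tangent residual under extragradient is due to \cite{coz}, and Lemma~\ref{lem:eg} adapts the short argument in \cite{trandinh}. The $\Omega(1/T)$ first-order bound of \cite{yoon} lets the dimension grow with $T$, whereas our dimension is fixed. Running a fast method until a test fails and then switching to a safe one is an established idea \cite{ddk,syrgkanis,caizheng}. So are using an earlier cost as a baseline \cite{zhang,huang} and hiding a slope behind random offsets (see, e.g., \cite{wang}). Our contributions are a test that certifies regret from very small bandit probes, and a lower bound showing that it is optimal.

\begin{table}[t]
\centering\small
\caption{Rates up to logarithms. M means smooth and monotone. The first row measures a Bregman divergence, and the others measure the gap function.}\label{tab}
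\begin{tabular}{l|l|l|l|l}
\toprule
 & Class of games & Feedback & Last iterate & Regret\\
\midrule
\cite{dong} & M with curvature & bandit & $T^{-1/4}$ & $T^{3/4}$, oblivious\\
\cite{maiti} & bilinear zero-sum & bandit & $T^{-1/4}$ & --\\
\cite{caizheng} & M & gradient & $T^{-1}$ & $T^{1/2}$, adaptive\\
\midrule
This paper & M & bandit & $T^{-1}$ (tight) & $T^{1/2}$, oblivious\\
This paper & M & bandit & $T^{-\alpha}$ (tight) & $T^{\alpha}$, adaptive\\
This paper & M, $\gamma$-H\"older & bandit & $T^{-\beta^*(\alpha,\gamma)}$ (tight) & $T^{\alpha}$, adaptive\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

There are $n$ players. Player $i$ has a compact convex action set $\X_i\subset\mathbb R^d$ and a continuous cost $c_i:\X\to[0,1]$, where $\X=\prod_i\X_i$. Norms are Euclidean and $\Pi$ denotes projection.

\begin{asmp}\label{asmp}
For an integer $\Lambda\ge2$ and some $\gamma\in[0,1]$:
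\begin{enumerate}
\item[(i)] $n$, $d$ and the diameter of $\X$ are at most $\Lambda$, and $\X_i$ contains the ball of radius $1/\Lambda$ around a point $o_i$.
\item[(ii)] $c_i$ is convex and differentiable in $x_i$. The operator $F=(\nabla_ic_i)_i$ is monotone and $\Lambda$-Lipschitz, and $\|F\|\le\Lambda$.
\item[(iii)] $|c_i(x_i,x_{-i})-c_i(x_i,y_{-i})|\le\Lambda\|x_{-i}-y_{-i}\|^\gamma$.
\end{enumerate}
\end{asmp}

For $\gamma=0$ condition (iii) is empty, and we recover the games of \cite{dong}. (Their barrier needs a nonempty interior, and their proofs use Lipschitz continuity of $F$ in the joint action.) Jointly $C^1$ costs, such as those of a Cournot market, have $\gamma=1$. Adding a function of $x_{-i}$ to $c_i$ changes neither the equilibria nor the regret of a given play, but it changes the feedback. Condition (iii) limits this effect.

Let $N(x)$ be the normal cone of $\X$ at $x$. The gap function and the tangent residual are
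\[
\Gap(x)=\max_{y\in\X}\ip{F(x)}{x-y},\qquad R(x)=\min_{a\in N(x)}\|F(x)+a\|.
\]
The gap vanishes exactly at Nash equilibria, and by convexity it bounds the total gain from unilateral deviations. It is a sum of nonnegative terms, one for each player. Moreover $\Gap\le\Lambda R$, and $\Gap$ is $2\Lambda^2$-Lipschitz.

\subsection{Bandit Feedback and Regret}

In round $t$ the players simultaneously choose $\hat x^t\in\X$, and player $i$ observes only $c_i(\hat x^t)$. A player knows its own action set, the round number and the common inputs of the algorithm. There are no identifiers, messages or shared random bits. As in \cite{dong},
\[
\Reg_i(T)=\max_{y\in\X_i}\E\sum_{t=1}^T\big(c_i(\hat x^t)-c_i(y,\hat x^t_{-i})\big).
\]
Opponents are \emph{oblivious} if their actions form a fixed sequence. They are \emph{adaptive} if $\hat x^t_{-i}$ may depend on all actions before round $t$ and on private randomness. In either case regret of order $\sqrt T$ is unavoidable, by the standard example of linear losses with random signs.

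\section{Algorithm}

The algorithm has two layers. A \emph{learner} proposes a nominal action in each round. A \emph{monitor} occasionally replaces it by a nearby probe, and raises an alarm when it can no longer certify small regret. We describe one player and omit its index.

The inputs are $\Lambda$, $\gamma$ and $\alpha\in[1/2,1]$. Put $\beta=\beta^*(\alpha,\gamma)$ and $\eta=1/(4\Lambda)$. Epoch $k=1,2,\dots$ has $H=2^k$ rounds, numbered from $1$, and uses $m=2^{10}\Lambda^2k$ and the following parameters.
\begin{center}
\begin{tabular}{l|l|l}
 & sparse mode ($\gamma\le1/2$) & dense mode ($\gamma>1/2$)\\\hline
probe probability $q$ & $H^{-1/2}$ & $1/(16\Lambda^2)$\\
window $W$ & $1$ & $1$ if $\beta=1$; \ $8kq^{-\Lambda}$ if $\beta<1$\\
tolerance $\sigma$ at probe size $\delta$ & $2\Lambda^2\delta$ & $Wm^4H^{\alpha-1/2}\delta$\\
threshold $\Theta$ & $m^7\sqrt H$ & $W^2m^7H^\alpha$\\
travel time $P$ & $0$ & $\lceil H^{1-\beta}\rceil$
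\end{tabular}
\end{center}
An epoch is \emph{short} if $\sqrt H<Wm^3$. With $e_0=0$ and the standard basis $e_1,\dots,e_d$, define the feasible points
\[
\pi^\delta_j(w)=(1-\delta)w+\delta(o_i+e_j/\Lambda),\qquad j=0,\dots,d.
\]

\paragraph{Measuring a gradient}
A \emph{slot} is a block of rounds with one nominal action. The routine $\textsc{Measure}(u)$ uses $m$ slots of two rounds each. For each slot the player draws a label $a$, which takes each value in $\{1,\dots,d\}$ with probability $1/(16\Lambda^2)$ and is $0$ otherwise. The nominal action is $\pi^\varepsilon_a(u)$, with $\varepsilon=H^{-2}$. The first cost of the slot is filed under label $a$.

Let $V_a$ be the value held by a strict majority of the costs filed under $a$; it is arbitrary if there is none. The routine returns the projection of $\frac\Lambda\varepsilon(V_j-V_0)_{j=1}^d$ onto the centered ball of radius $\Lambda$. The vote discards the slots in which other players interfered.

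\paragraph{The learner}
The routine $\textsc{Run}(x_0,K,P)$ sets $\lambda=4k/K$ and computes, for $s=0,\dots,K-1$,
\begin{equation}\label{eq:eg}
\begin{aligned}
y_s&=\Pi_{\X_i}\big[x_s-\eta\,\textsc{Measure}(x_s)-\lambda(x_s-x_0)\big],\\
x_{s+1}&=\Pi_{\X_i}\big[x_s-\eta\,\textsc{Measure}(y_s)-\lambda(y_s-x_0)\big].
\end{aligned}
\end{equation}
After each update, the nominal action travels from the point just measured to the new point in $P$ equal steps, one per round. For $P=0$ it jumps. The routine returns $x_K$.

\paragraph{The monitor}
Let $w_t$ be the nominal action and $g_t$ the latest output of $\textsc{Measure}$. In every round the player draws $j_t$, which takes each value in $\{0,\dots,d\}$ with probability $q$ and is $\bot$ otherwise. If $j_t=\bot$ it plays $\hat x_t=w_t$. Otherwise it \emph{probes}, playing $\hat x_t=\pi^\delta_{j_t}(w_t)$. It observes a cost $v_t$.

The reference round is $t'=t-1$, except that $t'=t+1$ when $t$ opens a slot in sparse mode. Put $A_t=\{v_{t'},v_{t'-1},\dots,v_{t'-W+1}\}$ and
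\begin{equation}\label{eq:est}
\Psi_t(v)=\int_{v_{t'}}^v\mathbf 1\{\dist(r,A_t)\le2\sigma\}\,dr,\qquad
\hat g_t=g_t+\frac{\Lambda}{q\delta}\,\Psi_t\big(v_t-\ip{g_t}{\hat x_t-w_t}\big)\,\zeta_{j_t},
\end{equation}
where $\zeta_\bot=0$, $\zeta_0=-(e_1+\dots+e_d)$ and $\zeta_j=e_j$ for $j\ge1$. The map $\Psi_t$ preserves differences near the reference values and collapses the intervals between them. The indicator of a \emph{miss} is $M_t=\mathbf 1\{j_t=\bot,\ \dist(v_t,A_t)>\sigma\}$. After each even round, the monitor raises an alarm if
\begin{equation}\label{eq:test}
\max_{y\in\X_i}\sum_t\ip{\hat g_t}{w_t-y}>\Theta\qquad\text{or}\qquad\sum_tM_t>\Theta.
\end{equation}
The sums run over the rounds of the current level, as defined next.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.} Start with $x=o_i$. In a short epoch, play $o_i$ throughout. In any other epoch, run the following two layers together.

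\smallskip
\emph{Learner.}
\begin{enumerate}
\item Warm-up: $x\leftarrow\textsc{Run}\big(x,\lfloor\sqrt H/(8m)\rfloor,0\big)$.
\item Main run: $x\leftarrow\textsc{Run}\big(x,\lfloor H^\beta/(8mk)\rfloor,P\big)$.
\item The remaining rounds form one slot with nominal action $x$.
\end{enumerate}
\emph{Monitor.}
\begin{enumerate}
\item For the first $2\lceil\sqrt H\rceil$ rounds, use $\delta=0$ and skip (\ref{eq:est}) and (\ref{eq:test}).
\item Level 1: use $\delta=\delta_1=H^{-\beta}$ until an alarm.
\item Level 2: reset the sums, and use $\delta=\delta_2=H^{-1/2}$ until another alarm.
\item Then stop the learner, set $x=o_i$, and finish the epoch with a fallback algorithm.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Implementation}
The warm-up takes at most $\sqrt H/2$ rounds and the main run at most $H/k$, so both fit in the epoch. The fallback is the algorithm of \cite[Theorem 1]{ble}. When an adversary selects a convex loss with values in $[0,1]$ in each of $H$ rounds, its regret is $O(d^{9.5}\sqrt H\log^{7.5}H)$ with probability at least $1-1/H$.

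Majorities can be computed with one candidate and one counter \cite{bm}. Outside the fallback, a player therefore stores $O(d+W)$ numbers. For $W=1$ this meets the memory requirement of strongly uncoupled dynamics. If bounded memory is also required of the fallback, one can use \cite{fkm}. This keeps the convergence rate and adds to the regret a term of order $T^{3/4}$, the order in \cite{dong}.

\section{No-regret Convergence to Nash Equilibrium}

From now on $\tO$ hides a polynomial in $\Lambda$, $W$ and the logarithm of time. We have $W=1$ unless $\gamma>1/2$ and $\beta<1$. In that range $W$ is logarithmic in time but exponential in $\Lambda\log\Lambda$.

\subsection{Last-Iterate Convergence}

\begin{thm}\label{thm:conv}
Let Assumption~\ref{asmp} hold and let all players use Algorithm 1. For every $t$, with probability at least $1-t^{-2}$ there is $x\in\X$ with $R(x)+\|\hat x^t-x\|=\tO(t^{-\beta})$. Consequently
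\[
\Gap(\hat x^t)=\tO\big(t^{-\beta^*(\alpha,\gamma)}\big)
\]
with this probability, in expectation, and almost surely for all large $t$.
\end{thm}

The main task in the proof is to exclude false alarms. From any starting point, the warm-up reduces the residual to $\tO(\delta_2)$, which is enough to pass level 2. The main run then reduces it to $\tO(\delta_1)$, which is enough to pass level 1 in the next epoch. An unlucky epoch therefore has no lasting effect.

The main theorem of \cite{dong} is stated in a Bregman divergence $D_p$. Its proof uses monotonicity of $F-\kappa(\nabla p(x_i))_i$, and we take the curvature condition in that form. Our algorithm needs neither $p$ nor $\kappa$.

\begin{cor}\label{cor}
Let $x^*$ be a Nash equilibrium. If $p$ is convex and $F-\kappa(\nabla p(x_i))_i$ is monotone, then $\E\sum_iD_p(x_i^*,\hat x_i^t)=\tO(t^{-\beta}/\kappa)$. If $F$ is $\mu$-strongly monotone, then $\E\|\hat x^t-x^*\|^2=\tO((1+\mu^{-2})t^{-2\beta})$.
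\end{cor}
\begin{proof}
In the first case, $\kappa\sum_iD_p(x_i^*,x_i)\le\ip{F(x)-F(x^*)}{x-x^*}\le\Gap(x)$. In the second, $\mu\|x-x^*\|^2\le\ip{F(x)}{x-x^*}\le R(x)\|x-x^*\|$. Apply Theorem~\ref{thm:conv}.
\end{proof}

For $\beta=1$, this raises the two exponents in \cite[Theorem 5.1]{dong} from $1/4$ and $1/2$ to $1$ and $2$.

\subsection{Individual Low Regret}

\begin{thm}\label{thm:reg}
Let Assumption~\ref{asmp} hold and let player $i$ use Algorithm 1. Against adaptive opponents, $\Reg_i(T)=\tO(T^\alpha)$. In sparse mode, for every $\alpha$ and $T\ge2$,
\[
\Reg_i(T)=\begin{cases}\tO(\sqrt T)&\text{against oblivious opponents,}\\ \tO(\sqrt T)+O(\Lambda^6T^\alpha/\log T)&\text{against adaptive opponents.}\end{cases}
\]
\end{thm}

The choice $(\alpha,\gamma)=(1,0)$ gives rate $\tO(1/t)$, oblivious regret $\tO(\sqrt T)$ and sublinear adaptive regret in every smooth monotone game. For Lipschitz costs, $(\alpha,\gamma)=(1/2,1)$ gives rate $\tO(1/t)$ and adaptive regret $\tO(\sqrt T)$. Both choices have $W=1$.

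The two modes explain the formula for $\beta^*$. In sparse mode the players move in about $T^\beta$ rounds. Such a round can be checked only against the next one, which an adaptive opponent can manipulate. In dense mode they move by about $1/T$ per round, which perturbs the costs by $T^{-\gamma}$. Probes of size $T^{-\beta}$ then estimate the regret to within $\sqrt T(1+T^{\beta-\gamma})$. This improves on $T^\beta$ only when $\gamma>1/2$.

\subsection{Optimality}

Let $\mathcal C_\gamma$ be the class of two-player games on $\X_1=\X_2=\mathbb B^4\times[-1,1]$ that satisfy Assumption~\ref{asmp} with $\Lambda=10$. Here $\mathbb B^4$ is the unit ball of $\mathbb R^4$.

\begin{thm}\label{thm:low}
Let $\alpha\in[1/2,1]$ and $\gamma\in[0,1]$. Suppose that two bandit algorithms, with private randomness and unlimited memory, satisfy
\begin{equation}\label{eq:hyp}
\Prob\big(\Gap(\hat x^t)>Ct^{-\beta'}\big)\le Ct^{-2}
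\end{equation}
for some constant $C$, all $t$ and all games in $\mathcal C_\gamma$. Then $\beta'\le1$. If the second algorithm also has regret at most $CT^\alpha$ against adaptive opponents, for all $T$ and all games in $\mathcal C_\gamma$, then $\beta'\le\beta^*(\alpha,\gamma)$.
\end{thm}

The proof has two parts. First, an adaptive opponent can hide a slope in every round in which the first player visits a new place. Low regret therefore forces the total length of that player's small steps to be finite. Second, a long step into unexplored territory may land where the cost rises, which violates (\ref{eq:hyp}). Together these facts leave a region that the player cannot reach, and we put the equilibrium there.

\section{Conclusion}

We have found the optimal last-iterate exponent of no-regret learning in smooth monotone games with perfect bandit feedback. It is $1$ against oblivious opponents and $\beta^*(\alpha,\gamma)$ against adaptive ones. The algorithm relies on exact cost values, so it does not improve the noisy-feedback results of \cite{dong}. The lower bound concerns high-probability guarantees on the gap function, and does not address weaker criteria. We have not optimized the dependence on $\Lambda$, and we leave open whether it can be made polynomial when $\gamma>1/2$ and $\beta^*<1$.

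\appendix

\section{Proof of Theorem \ref{thm:conv}}

We use the two lemmas of Appendix~\ref{app:aux}. For player $i$, write $\ell_t=c_i(\cdot,\hat x^t_{-i})$, and call round $t$ \emph{predicted} if $\dist(\ell_t(w_t),A_t)\le\sigma$. Only an unpredicted round can be a miss. Superscripts, as in $w^t$ and $g^t$, denote joint vectors.

Fix an epoch that is not short, and condition on the past. Call its starting point $x$ \emph{good} if $R(x)+1/H\le m^3\delta_1/4$. Let $l=1$ if the start is good and $l=2$ otherwise, and put $\delta=\delta_l$. In a measurement at the joint point $u$, call a vote of player $i$ \emph{correct} if
\[
V_a=c_i\big(\pi_a^\varepsilon(u_i),(\pi_0^\varepsilon(u_{i'}))_{i'\ne i}\big).
\]

\medskip\noindent\textbf{Claim.} \emph{With probability at least $1-H^{-6}$, all votes are correct and no alarm of level $l$ occurs.}
\medskip

Consider an ideal process with the same random draws, in which votes always return the correct values and alarms of level $l$ are ignored. All its probes have size at most $\delta$. Step 1 gives an event on which the actual majorities are correct, and Steps 3 and 4 give an event on which the ideal process has no alarm of level $l$. On their intersection the real and ideal processes agree, by induction on the rounds.

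\paragraph{Step 1: votes.}
Call a slot clean for player $i$ if all other players have label $0$ and nobody probes in its first round. This has probability at least $1-nd/(16\Lambda^2)-n(d+1)q\ge3/4$, independently of the label of $i$. A clean slot files the correct value.

Fix a label, which has probability $p_a\ge1/(16\Lambda^2)$. Give a slot the score $Y=1$ if it has this label and is clean, $Y=-1$ if it has this label and is not clean, and $Y=0$ otherwise. Then $\E2^{-Y}\le1-p_a/8$. The $m$ independent scores thus have a nonpositive sum with probability at most $e^{-mp_a/8}\le e^{-8k}$. By a union bound, clean slots form a strict majority in every vote, except with probability $2\Lambda^2He^{-8k}$.

\paragraph{Step 2: nominal actions.}
In the ideal process, each of the $nd$ difference quotients of a measurement at $u$ is within $\varepsilon/2$ of the partial derivative at $\pi_0^\varepsilon(u)$. That point is within $\Lambda\varepsilon$ of $u$. The joint estimate is therefore within $2\Lambda^2\varepsilon$ of $F(u)$, and the projection does not increase this error. Hence Lemma~\ref{lem:eg} applies to both runs.

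Let $\bar R=R(x_0)+1/H$, where $x_0$ starts the main run. Part (b) of the lemma, applied to the warm-up, gives $\bar R\le16m^2H^{-1/2}$. If the start is good, part (a) gives $\bar R\le m^3\delta_1$. In either case $\bar R\le m^3\delta$.

After the warm-up, every $w^t$ is within $\Lambda\varepsilon$ of one of the segments $[x_s,y_s]$ and $[y_s,x_{s+1}]$, and so within $3\eta\bar R$ of some $x_s$. Once the first measurement of the main run is complete, $w^t$ is also within $2\eta\bar R+\Lambda\varepsilon$ of the last measured point. The monitored rounds and their reference rounds all come after that measurement. For these rounds,
\begin{equation}\label{eq:nom}
\Gap(w^t)\le5\Lambda m^3\delta,\qquad\|g^t-F(w^t)\|\le m^3\delta.
\end{equation}
In dense mode we also have
\begin{equation}\label{eq:speed}
\|w^{t+1}-w^t\|\le2\eta\bar R/P+2\Lambda\varepsilon\le m^3\delta H^{\beta-1}.
\end{equation}

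\paragraph{Step 3: sparse mode.}
Fix a player $i$. Call $t$ \emph{disturbed} if another player probes in round $t$ or anyone probes in round $t'$. This has probability at most $4\Lambda^2q$ and is independent of $j_t$. Count the disturbed rounds, the probes of $i$, and the disturbed probes of $i$. The three counts have means at most $4\Lambda^2\sqrt H$, $2\Lambda\sqrt H$ and $8\Lambda^3$.

Splitting by $t\bmod3$ writes each count as three sums of independent indicators. Such a sum $Z$ satisfies $\E e^Z\le e^{2\E Z}$, so $\Prob(Z\ge2\E Z+8k)\le e^{-8k}$. Except with probability $9e^{-8k}$, the counts are therefore at most $m\sqrt H$, $m\sqrt H$ and $\Lambda m$.

Rounds $t$ and $t'$ lie in the same slot, so an undisturbed round has $v_{t'}=\ell_t(w_t)=c_i(w^t)$. There are thus at most $m\sqrt H\le\Theta$ misses. For an undisturbed probe of level $l$, (\ref{eq:nom}) shows that the argument of $\Psi_t$ in (\ref{eq:est}) differs from $v_{t'}$ by at most $\Lambda\delta(m^3\delta+\Lambda^2\delta)\le2\Lambda m^3\delta^2$. As $\delta\le q$, this gives $\|\hat g_t-g_t\|\le2\Lambda^3m^3$. For a disturbed probe, Lemma~\ref{lem:est} gives $\|\hat g_t-g_t\|\le m^2\sqrt H$. Finally $\ip{g_t}{w_t-y}\le6\Lambda m^3\delta$ by (\ref{eq:nom}). The first statistic in (\ref{eq:test}) is therefore always at most
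\[
(6\Lambda m^3+2\Lambda^4m^4+\Lambda^2m^3)\sqrt H\le\Theta.
\]

\paragraph{Step 4: dense mode.}
Since $\delta\ge H^{-\beta}$ and $\beta\le\alpha+\gamma-1/2$,
\[
\delta H^{\beta-1}\le(\delta H^{\beta-1})^\gamma\le\delta H^{\beta-\gamma}\le\delta H^{\alpha-1/2}.
\]
By Assumption~\ref{asmp}, the values of $c_i$ at two joint actions within distance $2Wm^3\delta H^{\beta-1}$ thus differ by at most $4\Lambda Wm^3\delta H^{\alpha-1/2}\le\sigma$.

If $\beta=1$, then (\ref{eq:speed}) puts $(w_i^t,\hat x^t_{-i})$ within $m^3\delta+2\Lambda\delta$ of $\hat x^{t-1}$. So every round of level $l$ is predicted.

If $\beta<1$, look for a round $s\in[t-W,t-1]$ in which $i$ drew $\bot$ and every other player made the same draw as in round $t$. One exists except with probability $(1-q^n)^W\le e^{-8k}$. If no probe size changed between $s$ and $t$, then $\|(w_i^t,\hat x_{-i}^t)-\hat x^s\|\le\|w^t-w^s\|$, and $t$ is predicted by (\ref{eq:speed}). Each player changes its probe size at most twice. Except with probability $He^{-8k}$, player $i$ therefore has at most $2\Lambda W\le\Theta$ unpredicted rounds of level $l$.

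Let $\bar g_t$ be the conditional mean of $\hat g_t$ given the labels, the past, and the draws of the other players in round $t$. Lemma~\ref{lem:est} and (\ref{eq:nom}) give, for every partial sum over level $l$ and every $y$,
\[
\sum_t\ip{\bar g_t}{w_t-y}\le(5\Lambda m^3+2\Lambda^3)\sqrt H+8\Lambda^4W\le\Theta/2.
\]
The $d$ coordinates of $\hat g_t-\bar g_t$ and the scalar $\ip{\hat g_t-\bar g_t}{w_t-o_i}/\Lambda$, restricted to level $l$, are martingale differences. They are bounded by $2U$, where $U=W^2m^6H^{\alpha-1/2}$. By the maximal Azuma inequality, all their partial sums are at most $8U\sqrt{kH}$ in absolute value, except with probability $2(d+1)e^{-8k}$. Then, for every $y$,
\[
\sum_t\ip{\hat g_t-\bar g_t}{w_t-y}\le\Lambda(1+\sqrt d)\,8U\sqrt{kH}\le\Theta/2.
\]

In either mode the failure probabilities, summed over the players, total at most $12\Lambda^2He^{-8k}\le H^{-6}$. This proves the claim.

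\paragraph{Step 5: conclusion.}
Let the global round $t$ lie in epoch $k$, so that $H-1\le t<2H$. If epoch $k$ or $k-1$ is short, then $t\le4W^2m^6$, and the theorem holds with $x=\hat x^t$.

Otherwise, the event of the claim holds in both epochs with probability at least $1-65H^{-6}\ge1-t^{-2}$. On this event epoch $k-1$ completes its main run. By Lemma~\ref{lem:eg}(b), its final point satisfies $R+1/H\le32m^2kH^{-\beta}\le m^3\delta_1/4$. Thus epoch $k$ has a good start and never reaches level 2. Both of its runs start with $R(x_0)+1/H\le m^3\delta_1$. By Lemma~\ref{lem:eg}(a), $\hat x^t$ is within $(3\eta m^3+\Lambda)\delta_1$ of an iterate whose residual is at most $3m^3\delta_1$.

The statements on the gap follow from $\Gap\le\Lambda R\le\Lambda^2$, Lipschitz continuity of the gap, and the Borel--Cantelli lemma. \qed

\section{Proof of Theorem \ref{thm:reg}}

Fix $y\in\X_i$. We may assume that $T$ is an even round of its epoch, at a cost of $1$. A short epoch contributes at most $H\le\Theta$. In any other epoch, the unmonitored rounds contribute at most $2\lceil\sqrt H\rceil$. The fallback, run with horizon $H$, contributes $\tO(\sqrt H)$; if it is cut short, pad its losses with zeros.

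Now fix a level, and let $I_t$ indicate that round $t$ is played at this level before the horizon. It is determined before round $t$. Call $t$ \emph{sound} if $j_t$ is independent of $(I_t,\ell_t,w_t,g_t,A_t,v_{t'})$. Every round with $t'=t-1$ is sound, because the players move simultaneously.

Against oblivious opponents, a round with $t'=t+1$ is sound as well. Slots have even length, so $t$ is odd and no test separates $t$ from $t+1$. The value $v_{t+1}$ then depends only on the fixed function $\ell_{t+1}$, the level, $w_t$ and $j_{t+1}$.

In a sound unpredicted round, $M_t=1$ with conditional probability at least $1/2$. By convexity,
\[
\ell_t(\hat x_t)-\ell_t(y)\le\Lambda^2\delta+\ip{\nabla\ell_t(w_t)}{w_t-y}.
\]
Lemma~\ref{lem:est} therefore gives, for every sound round,
\begin{equation}\label{eq:sound}
\E\big[I_t(\ell_t(\hat x_t)-\ell_t(y))\big]\le\E\big[I_t\big(\ip{\hat g_t}{w_t-y}+8\Lambda^3M_t+3\Lambda^3\delta\big)\big].
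\end{equation}
A level ends at its first failed test, and two rounds add at most $2\Lambda U\le\Theta$ to either statistic. So $\sum_tI_t\ip{\hat g_t}{w_t-y}$ and $\sum_tI_tM_t$ are always at most $2\Theta$. Also $H\delta\le\sqrt H$. If all rounds are sound, the level thus contributes $O(\Lambda^3\Theta)$. Summing over levels and epochs proves the bound for dense mode and the oblivious bound for sparse mode.

It remains to treat the rounds that open a slot in sparse mode, against adaptive opponents. Whatever the opponents do, $|\Psi_t|\le4\sigma=8\Lambda^2\delta$, and a probe has probability $(d+1)q$. Hence $\E\big[I_t|\ip{\hat g_t}{w_t-y}|\big]\le\Lambda^2+16\Lambda^6$. The left side of (\ref{eq:sound}) is at most $1$, so (\ref{eq:sound}) holds with $18\Lambda^6$ added on the right. At most $H^\beta/(4k)+1$ slots follow the warm-up, and $\beta=\alpha$ in sparse mode. The added terms sum to $O(\Lambda^6T^\alpha/\log T)$. \qed

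\section{Proof of Theorem \ref{thm:low}}

Assume (\ref{eq:hyp}). Suppose, for a contradiction, that either $\beta'>1$, or $\beta^*<\beta'\le1$ and the regret bound holds. Put $\tau_t=Ct^{-\beta'}$ and $\mathrm{err}(t_0)=\sum_{t\ge t_0}Ct^{-2}$. We write an action as $(\xi,z)\in\mathbb B^4\times[-1,1]$.

Call $f:\X_1\to[0,1]$ \emph{admissible} if it is convex and its gradient is bounded by $9$ and $9$-Lipschitz. If $c_1=f(x_1)$, the trajectory $x^1,x^2,\dots$ of the first player does not depend on the second player. Denote its law by $\Prob_f$, and define
\[
\Delta_t=\min\Big\{\tau_t,\ \min_{s<t}\|x^t-x^s\|\Big\},\qquad V(t_0)=\sum_{t\ge t_0}\Delta_t.
\]

\subsection{Low regret limits exploration}

\begin{lem}\label{lem:V}
$\sup_f\E_f\min\{1,V(t_0)\}\to0$ as $t_0\to\infty$, where $f$ ranges over the admissible functions.
\end{lem}
\begin{proof}
For $\beta'>1$ this follows from $\sum_t\tau_t<\infty$. Otherwise $\beta'>\alpha+(\gamma-1/2)_+\ge1/2$.

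Fix $f$, a window $[T,2T)$ with $\tau:=\tau_T\le1/8$, and a scale $0<\omega\le\tau$. Call $t$ \emph{fresh} if $x^t$ is at distance at least $\omega$ from all earlier actions of the first player. Let $N_\omega$ be the number of fresh rounds in the window, and \emph{mark} the first $N=\min\{N_\omega,\lceil1/\omega\rceil\}$ of them.

\emph{The honest experiment.} Fix a smooth $\chi:\mathbb R^5\to[0,1]$ that equals $1$ on $[0,1]^5$ and is supported in $(-1,2)^5$. Let $(Z_r)_{r\in\mathbb Z^5}$ be independent, with density $\varrho(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Put
\[
e(x)=A\sum_rZ_r\,\chi(8x/\omega-r),\qquad A=c\,\omega^\gamma.
\]
At most $3^5$ terms are nonzero at any point. Choose the absolute constant $c\le3^{-5}/16$ so that $e$ is always $\omega^{\gamma-1}$-Lipschitz. As $|e|\le\omega^\gamma/16$, we get $|e(x)-e(y)|\le\|x-y\|^\gamma$.

Let $\psi(0)=0$, and let $\psi'(z)$ be $z$ clipped to $[-2\tau,2\tau]$. For every value of the coefficients, the game
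\[
c_1=f(x_1),\qquad c_2=\tfrac12+\psi(z_2)+e(x_1)
\]
lies in $\mathcal C_\gamma$. Its gap is at least $\min\{|z_2|,2\tau\}$. Let $\mathcal E$ be the event that $|z_2^t|\le\tau$ throughout the window. By (\ref{eq:hyp}), $\Prob_{\rm hon}(\mathcal E^c)\le C/T$.

For a marked round $t$, choose $r(t)$ with $8x^t/\omega-r(t)\in[0,1]^5$. The corresponding bump equals $1$ at $x^t$, and its support has diameter at most $3\sqrt5\,\omega/8<\omega$. So $Z_{r(t)}$ affects no earlier feedback, and the indices $r(t)$ are distinct.

\emph{The attack.} Now let the second algorithm play the game
\[
c_1=\tfrac12+\tfrac18z_1z_2,\qquad c_2=\tfrac12+\psi(z_2)+\tfrac18\xi_{1,1}-\tfrac18z_1z_2,
\]
where $\xi_{1,1}$ is the first coordinate of $\xi_1$. This game is also in $\mathcal C_\gamma$. It lets the opponent impose any offset and any slope in $[-1/8,1/8]$. Put
\[
b=\frac c{12}\min\{1,\ \omega^{\gamma+1/2}/\tau\}.
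\]
The opponent privately samples a trajectory from $\Prob_f$ and the coefficients $Z_r$. In an unmarked round it imposes the loss $\frac12+\psi(z)+e(x^t)$. In a marked round it imposes $\frac12+\psi(z)+e(x^t)-bz$, and afterwards it replaces $Z_{r(t)}$ by $Z_{r(t)}-bz_2^t/A$ in the definition of $e$. The offsets are at most $3^5(A+b)\le1/8$ in absolute value, so this is a valid adaptive strategy. In every round the feedback equals the honest feedback computed from the final coefficients.

\emph{Comparing the experiments.} Condition on the trajectory, the random seed of the second player, and the unmarked coefficients. In both experiments, the play of the second player is the same function of the $N$ final marked coefficients. In the honest experiment these are independent with density $\varrho$. In the attack, each is shifted by an amount determined by the previous ones.

Clip these shifts to absolute value $\varsigma=b\tau/A\le\sqrt\omega/12$. This changes nothing until $\mathcal E$ has failed, so it preserves the probability of $\mathcal E$. For $|s|\le\varsigma$,
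\[
\int\sqrt{\varrho(u)\varrho(u+s)}\,du\ge1-\frac{s^2}2\|(\sqrt\varrho)'\|_{L^2}^2=1-\frac{\pi^2s^2}8\ge1-2\varsigma^2.
\]
Integrating the coordinates from last to first shows that the two joint laws have Hellinger affinity at least $1-2N\varsigma^2$. Their total variation distance is then at most $2\varsigma\sqrt N\le1/4$, since $N\le2/\omega$. As $N\le T$ depends only on the trajectory,
\[
\E_{\rm att}[N\mathbf 1_{\mathcal E}]\ge\E_{\rm hon}[N\mathbf 1_{\mathcal E}]-\tfrac14\E_fN\ge\tfrac34\E_fN-C.
\]

\emph{Regret.} Compare with $z=1$ over $2T$ rounds. The function $\psi$ contributes at least $-4\tau T$. Each marked round contributes a further $b(1-z_2^t)\ge0$, which is at least $b/2$ on $\mathcal E$. Hence
\[
C(2T)^\alpha\ge\tfrac b2\big(\tfrac34\E_fN-C\big)-4\tau T.
\]
Since $\tau T=O(\sqrt T)$, we get $\E_fN=O(T^\alpha/b)$. Using $\omega\le\tau$,
\begin{equation}\label{eq:scale}
\E_f\min\{1,\omega N_\omega\}\le\omega\,\E_fN=O\big(T^{\alpha-\beta'}\max\{1,\omega^{1/2-\gamma}\}\big),
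\end{equation}
uniformly in $f$ and $\omega$.

\emph{Summing over scales.} Choose $\epsilon>0$ with $\alpha-\beta'+(1+\epsilon)(\gamma-1/2)_+\le-\epsilon$. Consider the $O(\log T)$ scales $\omega=2^{-j}\tau\ge T^{-1-\epsilon}$, $j\ge0$. A round of the window with $\Delta_t\ge2T^{-1-\epsilon}$ satisfies $\omega\le\Delta_t<2\omega$ for one of them, and is fresh at that scale. So
\[
\sum_{T\le t<2T}\Delta_t\le2T^{-\epsilon}+2\sum_\omega\omega N_\omega.
\]
By (\ref{eq:scale}), the minimum of $1$ and this sum has expectation $O(T^{-\epsilon}\log T)$. Sum over $T=t_0,2t_0,4t_0,\dots$.
\end{proof}

\subsection{Convergence requires exploration}

For a unit vector $u\in\mathbb R^4$, let $\Cp(u,h)=\{(\xi,z):\ip u\xi>1-h\}$.

\begin{lem}\label{lem:wall}
Let $0<h\le1/4$ and $t_0\ge2$. Let $f:\X_1\to[0,3/4]$ be convex, with gradient bounded by $8$ and $8$-Lipschitz. Suppose $\nabla_\xi f(x)=-\vartheta(x)u$ with $0\le\vartheta\le h/2$. Put $\Gamma=1$ if $\vartheta\equiv0$, and $\Gamma=3/h$ otherwise. Let $E_u$ be the event that the trajectory avoids $\Cp(u,2h)$ before round $t_0$ and later enters $\Cp(u,h)$. Let $S=\{V(t_0)\le1\}$. Then
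\[
h\big(\Prob_f(E_u\cap S)-\mathrm{err}(t_0)\big)\le\Gamma\,\E_f\Big[\mathbf 1_S\sum_{t\ge t_0}\Delta_t\mathbf 1\{x^t\in\Cp(u,2h)\}\Big].
\]
\end{lem}
\begin{proof}
For $a\in(1-2h,1-h)$, the function $f^a=f+\frac12(\ip u\xi-a)_+^2$ is admissible. Let $t_a$ be the first round with $\ip u{\xi^t}>a$. With the same seed, the trajectories under $f$ and $f^a$ agree up to and including round $t_a$. Let $Q_a$ be the event that $t_0\le t_a<\infty$ and the gap of $x^{t_a}$ for $f^a$ is at most $\tau_{t_a}$. Applying (\ref{eq:hyp}) to the game $(f^a,0)$ gives
\begin{equation}\label{eq:Qa}
\Prob_f(Q_a\cap S)\ge\Prob_f(E_u\cap S)-\mathrm{err}(t_0).
\end{equation}

Fix a trajectory and a round $t\ge t_0$, and consider the set of $a$ for which $t_a=t$ and $Q_a$ holds. It is empty unless $x^t\in\Cp(u,2h)$. It lies between $\max_{s<t}\ip u{\xi^s}$ and $\ip u{\xi^t}$, so its measure is at most $\min_{s<t}\|x^t-x^s\|$.

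For $a$ in this set, $\nabla_\xi f^a(x^t)=\upsilon u$, where $\upsilon=\ip u{\xi^t}-a-\vartheta(x^t)$. The gap is at least $\upsilon\ip u{\xi^t}+|\upsilon|$. If $\upsilon\ge0$, this forces $\upsilon\le\tau_t$. The case $\upsilon<0$ cannot occur when $\vartheta\equiv0$. Otherwise it implies $\ip u{\xi^t}<1-h/2$, which forces $|\upsilon|\le2\tau_t/h$. So the measure is also at most $\Gamma\tau_t$, and hence at most $\Gamma\Delta_t$. Integrating (\ref{eq:Qa}) over $a$ finishes the proof.
\end{proof}

\paragraph{An unvisited cap.}
Let $f_0=\frac14+z^2/2$. We claim that some cap is never entered, with $\Prob_{f_0}$-probability more than $1/2$.

Suppose not. By Lemma~\ref{lem:V}, choose $t_0$ with $\mathrm{err}(t_0)\le1/8$ and $\Prob_{f_0}(S^c)\le1/8$. Points of $\Cp(u,2h)$ satisfy $\|\xi-u\|<2\sqrt h$. A packing of the unit sphere of $\mathbb R^4$ therefore gives $J=\Omega(h^{-3/2})$ disjoint caps $\Cp(u,2h)$. At most $t_0$ of them are visited before round $t_0$, so $\sum_u\Prob_{f_0}(E_u)\ge J/2-t_0$. Summing Lemma~\ref{lem:wall} over these caps gives $h(J/4-t_0)\le1$. This is false for small $h$.

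We can thus fix $u$ and $h\le1/4$ such that $\Cp(u,2h)$ is never entered, with $\Prob_{f_0}$-probability more than $1/2$.

\paragraph{A hidden equilibrium.}
Fix a smooth $\varphi$ supported in $[-1,1]$, with $\varphi(0)=0\ne\varphi'(0)$ and $|\varphi''|\le1/2$. Then $|\varphi'|\le1/2$ and $|\varphi|\le1/4$. For $0<\theta<1$, put $\phi(z)=z^2/2+\theta^2\varphi(z/\theta)$. We have $\phi''\in[1/2,3/2]$ and $\min\phi=-\nu\theta^2$, where $\nu\in(0,1/4]$ does not depend on $\theta$. Define
\[
L(\xi)=\tfrac12\nu\theta^2(1+\ip u\xi),\qquad Q(s)=s+\theta^{-2}(-s)_+^2,\qquad f_\theta=\tfrac14+Q\big(\phi(z)+L(\xi)\big)-L(\xi).
\]
This function has four properties.
\begin{enumerate}
\item It is convex, because $Q$ is convex and nondecreasing on $[-\theta^2/2,\infty)$. Its values lie in $[0,3/4]$ and its gradient is bounded by $2$. Where $\phi+L<0$, we have $|z|<\theta$ and $\|\nabla(\phi+L)\|^2\le3\theta^2$. So $f_\theta$ is $C^1$, and along every line it is piecewise $C^2$ with second derivative at most $3/2+6\le8$.
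\item $\nabla_\xi f_\theta=-\vartheta u$, where $\vartheta=\nu(-\phi-L)_+\in[0,\theta^2]$.
\item $f_\theta=f_0$ whenever $z=0$ or $|z|\ge\theta$, because there $\phi=z^2/2$ and $\phi+L\ge0$.
\item $f_\theta\ge\frac14+\phi\ge\frac14-\nu\theta^2$. Both are equalities exactly when $z$ minimizes $\phi$ and $L(\xi)=\nu\theta^2$. So the minimizer is unique and has $\xi=u$.
\end{enumerate}

By Lemma~\ref{lem:V}, choose a new $t_0$ with $\mathrm{err}(t_0)\le1/16$ and $\sup_f\E_f\min\{1,V(t_0)\}\le h^2/100$. Then choose $\theta$ with $\theta^2\le h/2$ and
\[
\Prob_{f_0}\big(0<|z^t|<\theta\text{ for some }t<t_0\big)\le1/8.
\]
This is possible because these events decrease to the empty set as $\theta\to0$.

By property 3, the trajectory under $f_\theta$ avoids $\Cp(u,2h)$ before round $t_0$ with probability at least $3/8$. By (\ref{eq:hyp}) and the Borel--Cantelli lemma, its gap tends to zero almost surely. By property 4 and compactness, it then enters $\Cp(u,h)$. Thus $\Prob_{f_\theta}(E_u)\ge3/8$, while $\Prob_{f_\theta}(S^c)\le h^2/100\le1/16$. Lemma~\ref{lem:wall} now gives
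\[
\frac h4\le\frac3h\cdot\frac{h^2}{100},
\]
a contradiction. \qed

\section{Auxiliary Lemmas}\label{app:aux}

Both lemmas concern an epoch that is not short. Then $\sqrt H\ge m^3$, and both runs have $16k\le K\le H$.

\begin{lem}\label{lem:eg}
Suppose all players execute (\ref{eq:eg}), and every joint estimate is within $2\Lambda^2H^{-2}$ of the value of $F$ at the measured point. Let $x_s,y_s$ be the joint iterates and $\bar R=R(x_0)+1/H$. Then:
\begin{enumerate}
\item[(a)] $R(x_s)\le3\bar R$ for $s\le K$, and $\|x_s-y_s\|+\|y_s-x_{s+1}\|\le2\eta\bar R$ for $s<K$.
\item[(b)] $R(x_K)+1/H\le m/K$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\lambda\le1/4$, the operator $\Phi(x)=\eta F(x)+\lambda(x-x_0)$ is $\lambda$-strongly monotone and $\frac12$-Lipschitz. Put $\rho(x)=\min_{a\in N(x)}\|\Phi(x)+a\|$. One step reads
\[
y=\Pi_\X[x-\Phi(x)-e],\qquad x^+=\Pi_\X[x-\Phi(y)-e'],\qquad\|e\|,\|e'\|\le\epsilon:=2\eta\Lambda^2H^{-2}.
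\]
Let $r=\Phi(x)+a$ attain $\rho(x)$. Write $u=x-y$, $v=x-x^+$ and $z=\|u-v\|$. Since $x=\Pi_\X[x+a]$ and projections are nonexpansive,
\begin{equation}\label{eq:steps}
\|u\|\le\rho(x)+\epsilon,\qquad z\le\|u\|/2+2\epsilon.
\end{equation}

We have $v-\Phi(y)-e'\in N(x^+)$ and $u-\Phi(x)-e\in N(y)$. Put $r^+=\Phi(x^+)+v-\Phi(y)-e'$. Then $\rho(x^+)\le\|r^+\|$ and $\|r^+-v\|\le z/2+\epsilon$. Use, in this order, the normal vector at $x^+$, strong monotonicity, the normal vector at $y$, and the normal vector at $x$:
\begin{align*}
\ip{r^+}v&\le\ip{\Phi(x^+)}v\le\ip{\Phi(x)}v-\lambda\|v\|^2\\
&\le\ip{\Phi(x)}u-\ip{u-e}{u-v}-\lambda\|v\|^2\le\ip ru-\ip u{u-v}+\epsilon z-\lambda\|v\|^2.
\end{align*}
Expanding the inner products into squares gives
\[
\|r^+\|^2+2\lambda\|v\|^2\le\|r\|^2+\|r^+-v\|^2-z^2+2\epsilon z.
\]
Also $\lambda\|r^+\|^2\le2\lambda\|v\|^2+\frac12\|r^+-v\|^2$. Therefore
\[
(1+\lambda)\rho(x^+)^2\le\rho(x)^2+\tfrac32(z/2+\epsilon)^2-z^2+2\epsilon z\le\rho(x)^2+7\epsilon^2.
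\]
Since $\rho(x_0)=\eta R(x_0)$ and $\sqrt{7K}\,\epsilon\le\eta/H$, iteration yields
\begin{equation}\label{eq:rho}
\rho(x_s)\le(1+\lambda)^{-s/2}\eta R(x_0)+\eta/H\le\eta\bar R.
\end{equation}

Strong monotonicity of $\Phi+N$ gives $\lambda\|x_s-x_0\|\le\rho(x_s)+\rho(x_0)$. So $\eta R(x_s)\le\rho(x_s)+\lambda\|x_s-x_0\|\le3\eta\bar R$. By (\ref{eq:steps}), $\|u\|+z\le\frac32\rho(x)+\frac72\epsilon\le2\eta\bar R$. This proves (a).

For (b), note that $(1+\lambda)^{-K/2}\le2^{-\lambda K/2}=H^{-2}$ and $R(x_0)\le\Lambda$. Thus (\ref{eq:rho}) gives $\rho(x_K)\le2\eta/H$, and $R(x_K)+1/H\le3/H+\lambda\Lambda/\eta\le19\Lambda^2k/K\le m/K$.
\end{proof}

\begin{lem}\label{lem:est}
Let $U=m^2\sqrt H$ in sparse mode and $U=W^2m^6H^{\alpha-1/2}$ in dense mode. Then $\|\hat g_t\|$ and $\|\hat g_t-g_t\|$ are always at most $U$. Let $\bar g_t$ be the average of $\hat g_t$ over $j_t$, with $\ell_t$, $w_t$, $g_t$, $A_t$ and $v_{t'}$ held fixed. Then
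\[
\|\bar g_t-\nabla\ell_t(w_t)\|\le\begin{cases}2\Lambda^2\delta&\text{if }\dist(\ell_t(w_t),A_t)\le\sigma,\\4\Lambda^2&\text{in all cases.}\end{cases}
\]
\end{lem}
\begin{proof}
We drop the index $t$. Since $|\Psi|\le4W\sigma$, both norms are at most $\Lambda+4\Lambda^2W\sigma/(q\delta)\le U$.

Put $\tilde\ell(x)=\ell(x)-\ip g{x-w}$, which is $2\Lambda$-Lipschitz, and write $\pi_j=\pi^\delta_j(w)$. The $j$-th coordinate of $\bar g-g$ is
\[
\frac\Lambda\delta\Big(\Psi\big(\tilde\ell(\pi_j)\big)-\Psi\big(\tilde\ell(\pi_0)\big)\Big).
\]
As $\Psi$ is $1$-Lipschitz and $\pi_j-\pi_0=\delta e_j/\Lambda$, this is at most $2\Lambda$ in absolute value. Hence $\|\bar g-\nabla\ell(w)\|\le2\Lambda\sqrt d+2\Lambda\le4\Lambda^2$.

All values $\tilde\ell(\pi_j)$ lie within $2\Lambda^2\delta\le\sigma$ of $\ell(w)$. If $\dist(\ell(w),A)\le\sigma$, then $\Psi$ has slope one on that interval. The $j$-th coordinate of $\bar g$ is then $\frac\Lambda\delta(\ell(\pi_j)-\ell(\pi_0))$, which is within $\delta/2$ of $\partial_j\ell(\pi_0)$. Since $\|\pi_0-w\|\le\Lambda\delta$, we obtain $\|\bar g-\nabla\ell(w)\|\le\sqrt d\,\delta/2+\Lambda^2\delta\le2\Lambda^2\delta$.
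\end{proof}

\end{document}
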